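# A short convergence proof for a resolvent algorithm for extended general mixed variational inequalities and fixed points

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a direct proof of the main convergence theorem of Balooee and Cho. The theorem concerns a resolvent algorithm for finding a solution of an extended general mixed variational inequality that is also a fixed point of a nearly uniformly $L$-Lipschitzian mapping. We keep their strong monotonicity, Lipschitz and step-size assumptions, their smallness condition $L\psi<1$, and the assumption that a common point exists. Their existence theorem, Banach's principle and their system of five parameter inequalities are not needed, and a one-line estimate replaces Weng's lemma. Two examples show that the theorem is false for the inequality as printed. We therefore prove it for the corrected inequality, whose solutions are exactly those of the resolvent formulation used in their proofs. For this problem we also recover their theorems on existence, resolvent equations and dynamical systems.

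**Keywords** Mixed variational inequalities · Resolvent operator · Nearly uniformly Lipschitzian mappings · Fixed points · Strong convergence

**Mathematics Subject Classification** Primary 47H05; Secondary 47J20 · 47J25 · 49J40

## 1 Introduction

The study of variational inequalities goes back to Stampacchia [10]. In a mixed variational inequality, a convex function takes the place of the constraint set, and the resolvent of its subdifferential, studied by Moreau [4], takes the place of the projection. Noor [5] developed projection methods for inequalities involving three operators. Noor, Noor and Yaqoob [6] developed resolvent methods for mixed inequalities involving two.

A related problem is to approximate a solution which is also a fixed point of a given mapping. Balooee and Cho [2] treated this problem for mixed inequalities with three operators and for the nearly uniformly Lipschitzian mappings of Sahu [9]. We regard the strong convergence of their algorithm, [2, Theorem 5.2], as their main theorem. Its proof passes to a fixed point problem, derives a contraction from five parameter inequalities, and obtains a unique solution from Banach's principle. It then estimates the iterates and applies a lemma of Weng [11]. Petrot and Balooee [7] likewise prove unique solvability and then convergence for systems of inclusions.

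Two later works are relevant. Powell and Wiesnet [8] analyze Mann iterations of asymptotically weakly contractive mappings in general. They point out that hypotheses serving only to produce a fixed point can be discarded when one is assumed to exist, and we use that idea here. Anh, Hai and Manh [1] remove a contraction-type condition from an existence theorem for general variational inequalities. They also observe that the operators of a strongly monotone couple need not be onto.

In this paper we prove the theorem of Balooee and Cho by measuring the distance from the iterates to an arbitrary common point. After a constant is subtracted, this distance satisfies a homogeneous recursion. Uniqueness of the common point then follows from uniqueness of limits. The whole proof consists of Lemma 2.4 and the proof of Theorem 5.1. The norm estimates are those of [2]; the simplification lies in removing the results that surround them.

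The inequality printed in [2] needs two corrections, which are described in Remark 2.2 and justified by Examples 4.3 and 4.4. Sections 3, 6 and 7 recover the other theorems of [2] for the corrected problem. The proof of Theorem 5.1 does not use these sections.

## 2 Formulations and basic facts

Let $\mathcal H\ne\{0\}$ be a real Hilbert space, let $T,g,h:\mathcal H\to\mathcal H$, and let $\rho>0$. Let $\varphi:\mathcal H\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous. We seek $u\in\mathcal H$ with $h(u)\in\operatorname{dom}\varphi$ and

$$
\langle \rho T(u)+h(u)-g(u),\,y-h(u)\rangle\ \ge\ \rho\varphi(h(u))-\rho\varphi(y),\qquad \forall y\in\mathcal H. \tag{2.1}
$$

We denote the solution set by $\Omega$ and write

$$
A=I-h,\qquad B=g-\rho T.
$$

**Definition 2.1** By Moreau's theorem [4], for each $z\in\mathcal H$ there is exactly one $w\in\operatorname{dom}\varphi$ such that $z-w\in\rho\,\partial\varphi(w)$, that is,

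$$
\langle w-z,\,y-w\rangle\ge\rho\varphi(w)-\rho\varphi(y),\qquad\forall y\in\mathcal H. \tag{2.2}
$$

The *resolvent* $J=(I+\rho\,\partial\varphi)^{-1}$ is the mapping $z\mapsto w$.

Inequality (2.1) is (2.2) with $w=h(u)$ and $z=Bu$. Thus, by definition,

$$
\Omega=\{u\in\mathcal H:\ h(u)=JBu\}. \tag{2.3}
$$

**Remark 2.2** The inequality printed in [2] is

$$
\langle \rho T(u)+h(u)-g(u),\,g(v)-h(u)\rangle\ge\rho\varphi(u)-\rho\varphi(g(v)),\qquad\forall v\in\mathcal H. \tag{2.4}
$$

It has $\varphi(u)$ in place of $\varphi(h(u))$, and it tests only points in the range of $g$. Lemma 3.1 of [2] asserts without proof that its solution set is (2.3). The later arguments of [2] use (2.4) only through this assertion, which is false in general.

Whenever the assertion is true, our theorems apply to (2.4) verbatim. They also apply to (2.4) with $\varphi(h(u))$ in place of $\varphi(u)$, provided that $\operatorname{dom}\varphi\subseteq g(\mathcal H)$, since that problem is then (2.1). For (2.1) itself we make no assumption on the range of $g$.

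The following hypotheses, taken from [2], hold throughout the paper.

**Assumption 2.3** The operators $T,g,h$ are Lipschitz continuous with positive constants $\xi,\theta,\varrho$, respectively. There are $\kappa,\pi>0$ such that, for all $x,y\in\mathcal H$,

$$
\langle Tx-Ty,\,gx-gy\rangle\ge\kappa\|x-y\|^2,\qquad \langle hx-hy,\,x-y\rangle\ge\pi\|x-y\|^2 .
$$

Put

$$
\mu=\sqrt{1-2\pi+\varrho^2},\qquad \nu=\sqrt{\theta^2-2\rho\kappa+\rho^2\xi^2},\qquad \psi=\mu+\nu .
$$

The next lemma is standard. Its proof also shows that both radicands are nonnegative.

**Lemma 2.4** *The mappings $A$, $B$ and $J$ are Lipschitz continuous with constants $\mu$, $\nu$ and $1$, respectively.*

*Proof* Expanding the squares gives

$$
\begin{aligned}
\|Ax-Ay\|^2&=\|x-y\|^2-2\langle hx-hy,x-y\rangle+\|hx-hy\|^2\le\mu^2\|x-y\|^2,\\
\|Bx-By\|^2&=\|gx-gy\|^2-2\rho\langle Tx-Ty,gx-gy\rangle+\rho^2\|Tx-Ty\|^2\le\nu^2\|x-y\|^2.
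\end{aligned}
$$

Write (2.2) for $z$ with $y=Jz'$, and for $z'$ with $y=Jz$. Their sum gives $\|Jz-Jz'\|^2\le\langle z-z',Jz-Jz'\rangle$. The Cauchy–Schwarz inequality finishes the proof. ∎

## 3 Existence and uniqueness of the solution

This section recovers [2, Theorem 3.2] from a single parameter inequality. We use a classical result of Zarantonello [13], together with its usual proof.

**Lemma 3.1** *Let $M:\mathcal H\to\mathcal H$ be $\ell$-Lipschitz continuous and $m$-strongly monotone, that is, $\langle Mx-My,x-y\rangle\ge m\|x-y\|^2$ for all $x,y$, where $m>0$. Then $M$ is bijective.*

*Proof* Fix $f\in\mathcal H$. Expanding the square shows that $x\mapsto x-(m/\ell^2)(Mx-f)$ is Lipschitz continuous with constant $\sqrt{1-m^2/\ell^2}<1$. By Banach's principle it has exactly one fixed point. Hence $Mx=f$ has exactly one solution. ∎

**Theorem 3.2** *Let Assumption 2.3 hold and let $\nu<\pi$. Then $G=h-JB$ is Lipschitz continuous and $(\pi-\nu)$-strongly monotone, and (2.1) has exactly one solution.*

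*Proof* By Lemma 2.4, $JB$ is $\nu$-Lipschitz continuous. Hence $G$ is Lipschitz continuous and

$$
\langle Gx-Gy,x-y\rangle\ge\pi\|x-y\|^2-\nu\|x-y\|^2.
$$

By (2.3) and Lemma 3.1, $\Omega=G^{-1}(0)$ is a singleton. ∎

**Remark 3.3** The parameter condition (3.2) of [2] reads

$$
\begin{gathered}
\Big|\rho-\frac{\kappa}{\xi^2}\Big|<\frac{\sqrt{\kappa^2-\xi^2(\theta^2-(1-\mu)^2)}}{\xi^2},\qquad \kappa>\xi\sqrt{\theta^2-(1-\mu)^2},\\
\mu<1,\qquad 2\pi<1+\varrho^2,\qquad\theta+\mu>1 .
\end{gathered} \tag{3.1}
$$

Squaring the first inequality gives $\nu^2<(1-\mu)^2$. Also, $\varrho\ge\pi$ by the Cauchy–Schwarz inequality, so $\mu\ge|1-\pi|$. Therefore (3.1) implies

$$
\nu<1-\mu\le\pi, \tag{3.2}
$$

and Theorem 3.2 applies under the hypotheses of [2].

## 4 Nearly uniformly Lipschitzian mappings and the iterative scheme

We recall the class of mappings and the algorithm, and then show why (2.4) must be corrected.

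**Definition 4.1** [9] Let $L>0$, and let $b_n\ge0$ with $b_n\to0$. A mapping $S:\mathcal H\to\mathcal H$ is *nearly uniformly $L$-Lipschitzian* with respect to $\{b_n\}$ if

$$
\|S^nx-S^ny\|\le L(\|x-y\|+b_n),\qquad\forall x,y\in\mathcal H,\ n\ge1 .
$$

We write $\operatorname{Fix}(S)$ for its set of fixed points.

**Algorithm 4.2** [2, Algorithm 4.9] Choose $u_0\in\mathcal H$ and $\alpha_n\in[0,1]$ with $\sum_n\alpha_n=\infty$. For $n\ge0$, set

$$
u_{n+1}=(1-\alpha_n)u_n+\alpha_nS^n(Au_n+JBu_n).
$$

In both examples below we take

$$
\rho=\kappa=\xi=\theta=\pi=1,\qquad \varrho=\sqrt5/2,\qquad \alpha_n=1.
$$

Then $\mu=1/2$, $\nu=0$, and all five inequalities in (3.1) hold. The mapping $S$ will be an isometry, so we may take $L=1$ and $b_n=0$. Thus $L\psi=1/2$.

**Example 4.3** (The term $\varphi(u)$.) Let $\mathcal H=\mathbb R$, $T=g=I$ and $h(u)=u-1$. Let $\varphi$ be the indicator function of $[1,\infty)$. Then (2.4) says that $u\ge1$ and $(u-1)(v-u+1)\ge0$ for all $v\ge1$. Its solution set is $[1,2]$, whereas $\Omega=\{2\}$.

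The mapping $Sx=2-x$ fixes the solution $1$ of (2.4). However, $Ax+JBx=2$ for every $x$, so $u_{n+1}=S^n(2)$ alternates between $2$ and $0$.

**Example 4.4** (The range of $g$.) Let $\mathcal H=\ell^2$ and $a=(1,0,0,\dots)$. Let $g$ be the right shift, as in [1, Remark 2.1], and put $Tx=gx-a$, $h=I$ and $\varphi=0$. Then (2.4) says that $\langle u-a,y-u\rangle\ge0$ for all $y\perp a$. This forces $u=ta$ and then reduces to $t(1-t)\ge0$. The solution set is the segment from $0$ to $a$, whereas $\Omega=\{a\}$.

The mapping $S=-I$ fixes the solution $0$ of (2.4). However, $Ax+JBx=a$ for every $x$, so $u_{n+1}=(-1)^na$.

In the first example $g$ is onto, and in the second $h=I$. Hence each of the two defects, on its own, makes Theorems 3.2 and 5.2 of [2] false as printed.

## 5 Convergence analysis

We now prove the main theorem. Condition (3.1) is not assumed.

**Theorem 5.1** *Let Assumption 2.3 hold, and let $S$ be nearly uniformly $L$-Lipschitzian with respect to $\{b_n\}$. Suppose that $L\psi<1$ and $\operatorname{Fix}(S)\cap\Omega\neq\emptyset$. Then $\operatorname{Fix}(S)\cap\Omega$ consists of one point, and the sequence $\{u_n\}$ of Algorithm 4.2 converges strongly to it.*

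*Proof* Take any $p\in\operatorname{Fix}(S)\cap\Omega$, and put $e_n=\|u_n-p\|$ and $c=1-L\psi\in(0,1]$. By (2.3) we have $p=Ap+JBp$, so Lemma 2.4 gives $\|Au_n+JBu_n-p\|\le\psi e_n$. Since $S^np=p$, it follows for $n\ge1$ that

$$
e_{n+1}\le(1-\alpha_n)e_n+\alpha_nL(\psi e_n+b_n)=(1-c\alpha_n)e_n+\alpha_nLb_n. \tag{5.1}
$$

Fix $N\ge1$ and let $\varepsilon_N=(L/c)\sup_{j\ge N}b_j$. Subtracting $\varepsilon_N$ from (5.1) gives

$$
e_{n+1}-\varepsilon_N\le(1-c\alpha_n)(e_n-\varepsilon_N),\qquad n\ge N .
$$

Iterating and using $0\le1-c\alpha_j\le\exp(-c\alpha_j)$, we obtain

$$
e_n\le\varepsilon_N+e_N\exp\Big(-c\sum_{j=N}^{n-1}\alpha_j\Big),\qquad n\ge N. \tag{5.2}
$$

Hence $\limsup_n e_n\le\varepsilon_N$ for every $N$. As $\varepsilon_N\to0$, we conclude that $u_n\to p$. The sequence does not depend on the choice of $p$ and has only one limit, so $p$ is unique. ∎

**Corollary 5.2** (cf. [2, Theorem 5.3]) *Let Assumption 2.3 and condition (3.1) hold. Then Algorithm 4.2 with $S=I$ converges strongly to the unique solution of (2.1).*

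*Proof* By (3.2) and Theorem 3.2, $\psi<1$ and $\Omega\ne\emptyset$. Apply Theorem 5.1 with $L=1$ and $b_n=0$. ∎

**Remark 5.3** Inequality (5.1) is inequality (5.5) of [2]. Bounding the tail of the errors by a constant is the familiar device behind recursion lemmas such as those of Weng [11] and Xu [12], and we claim no novelty for it. Applied directly, it also gives the explicit bound (5.2).

**Remark 5.4** When $L<1$, Theorem 5.1 covers problems with many solutions, for which the first step of the proof in [2] is unavailable. For example, let $\mathcal H=\mathbb R$, $T=h=I$, $g=2I$, $\rho=1$, $\varphi=0$ and $Sx=x/2$. With $\kappa=\theta=2$, $\xi=\pi=\varrho=1$ and $L=1/2$, we have $L\psi=1/2$. The theorem applies, although $\Omega=\mathbb R$.

## 6 The resolvent equation and its iterative algorithm

By Lemma 3.1, $h$ is bijective. The extended general resolvent equation of [2] is

$$
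Th^{-1}Jz+\rho^{-1}(z-gh^{-1}Jz)=0,\qquad\text{equivalently}\qquad z=Bh^{-1}Jz. \tag{6.1}
$$

**Algorithm 6.1** [2, Algorithm 6.3] Choose $z_0\in\mathcal H$, and take $\{\alpha_n\}$ as in Algorithm 4.2. For $n\ge0$, set

$$
h(u_n)=S^nJz_n,\qquad z_{n+1}=(1-\alpha_n)z_n+\alpha_nBu_n .
$$

**Theorem 6.2** *Let Assumption 2.3 hold with $\nu<\pi$, and let $p$ be the solution of (2.1). Let $S$ be nearly uniformly $L$-Lipschitzian with respect to $\{b_n\}$, with $L\nu<\pi$ and $h(p)\in\operatorname{Fix}(S)$. Then $Bp$ is the only solution of (6.1), and Algorithm 6.1 gives $z_n\to Bp$ and $u_n\to p$ strongly.*

*Proof* Since $JBp=h(p)$, the point $Bp$ solves (6.1). Conversely, if $z$ solves (6.1), then $u=h^{-1}Jz$ satisfies $z=Bu$ and $h(u)=JBu$. Thus $u=p$ and $z=Bp$.

Put $e_n=\|z_n-Bp\|$. Strong monotonicity of $h$ and the identity $h(p)=S^nJBp$ give

$$
\pi\|u_n-p\|\le\|h(u_n)-h(p)\|\le L(e_n+b_n),\qquad n\ge1. \tag{6.2}
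$$

Consequently,

$$
e_{n+1}\le(1-\alpha_n)e_n+\alpha_n\frac{L\nu}{\pi}(e_n+b_n).
$$

With $c=1-L\nu/\pi\in(0,1]$, the right side is at most $(1-c\alpha_n)e_n+\alpha_nLb_n$. The argument following (5.1) gives $e_n\to0$, and (6.2) then gives $u_n\to p$. ∎

**Remark 6.3** Theorem 7.1 of [2] assumes (3.1) and $L\psi<1$. These imply both of our parameter conditions. Indeed, (3.2) gives $\nu<\pi$, and hence $L\nu<\pi$ if $L\le1$. If $L>1$, then $L\nu<1-L\mu\le1-\mu\le\pi$.

## 7 The resolvent dynamical system

For $\lambda>0$, the dynamical system of [2] is

$$
\frac{du}{dt}=\lambda\,(JBu-h(u))=-\lambda Gu,\qquad u(t_0)=u_0. \tag{7.1}
$$

We use the Cauchy–Lipschitz–Picard theorem [3, Theorem 7.3]. It states that, for a globally Lipschitz continuous self-mapping $F$ of a Banach space, the problem $u'=F(u)$, $u(t_0)=u_0$, has exactly one $C^1$ solution on $[t_0,\infty)$.

**Theorem 7.1** *Let Assumption 2.3 hold with $\nu<\pi$, and let $p$ be the solution of (2.1). For every $u_0\in\mathcal H$, the system (7.1) has a unique $C^1$ solution on $[t_0,\infty)$, and*

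$$
\|u(t)-p\|\le e^{-\lambda(\pi-\nu)(t-t_0)}\|u_0-p\|,\qquad t\ge t_0.
$$

*Proof* By Theorem 3.2, $G$ is globally Lipschitz continuous, which gives the first assertion. We use the same Lyapunov function as [2]. Since $Gp=0$ and $G$ is $(\pi-\nu)$-strongly monotone,

$$
\frac{d}{dt}\|u-p\|^2=-2\lambda\langle Gu-Gp,u-p\rangle\le-2\lambda(\pi-\nu)\|u-p\|^2.
$$

Hence $e^{2\lambda(\pi-\nu)t}\|u(t)-p\|^2$ is nonincreasing. ∎

By (3.2), this contains Theorems 8.4 and 8.5 of [2] for the problem (2.1). Their additional assumption $1-\mu<\pi<\theta$ is not needed.

## 8 Summary and conclusion

For the corrected inequality (2.1), the convergence theorem of Balooee and Cho follows from three elementary Lipschitz bounds and one scalar recursion. Under Assumption 2.3 and $L\psi<1$, the assumed common point attracts every sequence of Algorithm 4.2 and is therefore unique. No existence theory enters this argument. Unique solvability and exponential stability are separate matters, and under Assumption 2.3 both follow from the single inequality $\nu<\pi$.
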